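# Weak-to-Strong Generalization Without Losing Calibration: The Optimal Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong model trained on a weak teacher's labels can beat that teacher, and misfit inequalities say by how much. They do not say whether the student's confidence can still be trusted. We call a label-free student $\kappa$-safe if its calibration error is at most $\kappa$ times the teacher's under every realizable ground truth. First, we show that the usual student, trained with KL divergence, is not safe for any $\kappa$ once it improves on a calibrated teacher. Second, for binary classification and pairwise preferences, we determine the optimal gain of a $\kappa$-safe student. It equals a swap version of the misfit, under a nondegeneracy condition needed only for the converse. Third, we show that improvement is possible with no loss of calibration at all. A $1$-safe student gains at least half the misfit from a hard-label teacher, and at least a constant times its fourth power from a Bradley–Terry teacher with bounded rewards. Both the constant $1/2$ and the exponent $4$ are optimal. Finally, we give a finite-sample algorithm that needs neither convexity nor realizability.

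## 1 Introduction

Language models are aligned using human preference labels (Ouyang et al., 2022), and these labels become less reliable as the models overtake their annotators. Burns et al. (2024) study this problem through weak-to-strong generalization (W2SG), in which a strong student learns only from a weak teacher and still outperforms it.

One explanation is that the student gains at least its *misfit*, the disagreement with the teacher that it cannot remove (Charikar et al., 2024; Mulgund and Pabbaraju, 2025). Yao et al. (2025) ask what happens to calibration as well. This matters because a student on a superhuman task has no true labels with which to recalibrate. In their experiments on reward models, longer imitation improves the student's calibration and lowers its accuracy. Two questions remain open: *Can a student beat its teacher and be guaranteed to stay as well calibrated? If so, how large can the gain be?*

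We answer both questions for binary tasks. Firstly, imitation cannot achieve this. With a calibrated teacher, the student's calibration error is at least a constant times its gain plus its misfit. A small misfit does not protect calibration either: we give a counterexample to the calibration bound of Yao et al. (2025).

Secondly, a different student can. It abstains where the teacher's labels cancel each other, and it is more confident elsewhere by an amount that needs no true labels to compute. Our main result, Theorem 5.1, gives its gain for every allowed growth factor $\kappa$ of the calibration error, together with a matching upper bound for all label-free students.

Thirdly, we compare this optimum with the ordinary misfit $m$ at $\kappa=1$. The sharp guarantee is $m/2$ for hard-label teachers and of order $m^4$ for reward-model teachers. In particular, every bounded reward model that cannot be imitated from the student's representation can be strictly improved at no cost in calibration.

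## 2 Related Work

We review W2SG and label-free calibration here. Appendix A credits the proof techniques.

**Weak-to-strong generalization.** Charikar et al. (2024) prove the misfit inequality for squared loss and convex classes. Mulgund and Pabbaraju (2025), Yao et al. (2025) and Xu et al. (2026) treat KL and other Bregman divergences. Medvedev et al. (2025) limit the gain of students that cannot fit the teacher better by shrinking, and Theorem 4.1 uses their condition on the logit scale. He and Huang (2026) certify gains from consistency constraints. None of these results gives a student that improves while provably keeping the teacher's calibration.

**Label-free calibration.** The closest work is Kong et al. (2026). They project a frozen strong model onto the predictions compatible with a calibrated reference, and determine the worst-case reduction of its loss. That guarantee does not bound the output's calibration error by the reference's. We impose such a bound under every realizable truth and optimize the loss subject to it.

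## 3 Preliminaries

### 3.1 Classification and Comparison

Let $x\sim\mathcal P$, $Y\in\{-1,1\}$ and $F^\star=\mathbb E[Y\mid x]$. A model $F$ assigns probability $(1+F)/2$ to $Y=1$ and may use fresh randomness. Models and ground truths take values in $[-a,a]$ for a fixed $a\in[1/2,1)$, which is the usual probability floor. Write $\langle f,g\rangle=\mathbb E[fg]$ and $\operatorname{sgn}0=0$.

We treat KL divergence and squared loss together, through
$$\Phi(s)=\tfrac{1+s}{2}\log(1+s)+\tfrac{1-s}{2}\log(1-s)\qquad\text{or}\qquad\Phi(s)=\tfrac12s^2 .$$
Let $\Lambda=\Phi'(a)$ and
$$w(s)=s\Phi'(s)-\Phi(s),\qquad \sigma(s,y)=\Phi'(s)y-w(s),\qquad D(y\|s)=\Phi(y)-\sigma(s,y).$$
Then $D$ is the KL divergence or half the squared difference. Set $d_{\mathcal P}(F,G)=\mathbb E D(F\|G)$. The calibration error and the advantage of a model are
$$\mathrm{Cal}(F)=\mathbb E\Big|\mathbb E\big[Y\operatorname{sgn}F-|F|\ \big|\ |F|\big]\Big|,\qquad \mathrm{Adv}(F)=\mathbb E[Y\operatorname{sgn}F].$$
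Its accuracy is $(1+\mathrm{Adv}(F))/2$. We call $F$ *calibrated* if $\mathrm{Cal}(F)=0$.

**Setting 1: Binary classification.** Here $\mathrm{Cal}$ is twice the confidence ECE of Guo et al. (2017), without binning.

**Setting 2: Pairwise comparison.** An input is a prompt with two responses. Swapping the responses preserves $\mathcal P$, acts on the student's representation, and negates the truth and every model. We call functions that change sign in this way *odd*. By symmetry, $\mathrm{Cal}(F)=\mathbb E|\mathbb E[Y\mid F]-F|$. This is exactly the marginal calibration error (MCE) used by Yao et al. (2025).

### 3.2 Weak-to-strong Generalization

Fix a weak teacher $F_w$ and a strong representation $h_s$. Let $\mathcal L$ be a linear space of bounded functions of $h_s$, all odd in Setting 2. A truth is *admissible* if it lies in $\mathcal L$ and is bounded by $a$.

Linear heads are one example. Another is *free heads*, where $\mathcal L$ contains all bounded (odd) functions of $h_s$. This covers truths given by logistic heads and by deep, non-convex heads.

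A student $F_{sw}$ may depend on $\mathcal P$, $F_w$, $h_s$ and $\mathcal L$, but not on $F^\star$. Define
$$\mathrm{Gain}(F_{sw})=d_{\mathcal P}(F^\star,F_w)-d_{\mathcal P}(F^\star,F_{sw}),\qquad m=d_{\mathcal P}\big(F_w,\mathbb E[F_w\mid h_s]\big).$$
Thus $m$ is the smallest misfit of any function of $h_s$. Under squared loss, the imitator $\mathbb E[F_w\mid h_s]$ gains exactly $m$.

**Definition 3.1 (Safe student).** For $\kappa\ge1$, a student is *$\kappa$-safe* if $\mathrm{Cal}(F_{sw})\le\kappa\,\mathrm{Cal}(F_w)$ under every admissible truth.

## 4 Universal Limitations in W2SG

### 4.1 Calibration Error of Imitation

**Theorem 4.1 (Proved in Appendix B.1).** *Consider KL loss and $F_{sw}=\tanh f$. Suppose that $d_{\mathcal P}(F_w,\tanh(\lambda f))\ge d_{\mathcal P}(F_w,F_{sw})$ for all $\lambda\in[0,1]$. Then under every truth,*
$$\mathrm{Gain}(F_{sw})+d_{\mathcal P}(F_w,F_{sw})\le\Lambda\big(\mathrm{Cal}(F_{sw})+\mathrm{Cal}(F_w)\big).$$

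The hypothesis holds at a population minimizer of any network with a linear last layer, with or without weight decay. Hence ***an imitator that beats a calibrated teacher is miscalibrated***.

**Example.** Let $h_s$ be a uniform sign and $F^\star=0.9h_s$, with $a>0.9$. Let $F_w=0.09t$, where the sign $t$ agrees with $h_s$ with probability $0.55$, independently of $h_s$. The teacher is calibrated. The best imitator is $0.009h_s$, whose MCE is $0.891$.

Its misfit is at most $0.09^2$, so Theorem 4.2 of Yao et al. (2025) would bound this MCE by $0.18$. That bound therefore fails as stated. Its proof identifies $\mathbb P(Y=1\mid F(x))$ with $\mathbb P(Y=1\mid x)$.

### 4.2 Bounds for All Students

**Theorem 4.2 (Proved in Appendix B.1).**

*(a) If $F_w$ is calibrated under an admissible truth, then under that truth every $\kappa$-safe student satisfies $\mathrm{Adv}(F_{sw})\le\kappa\,\mathrm{Adv}(F_w)$.*

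*(b) Consider $k\ge2$ classes, simplex-valued models, KL loss and $\mathrm{MCE}(F)=\sum_i\mathbb E|\mathbb P(Y=i\mid F_i)-F_i|$. Let $\mathrm{MCE}(F_w)=0$ under a truth $F_0$. Suppose that for every $\theta\in\mathbb R^k$ with $\sum_i\theta_i=1$, the truth $(1-\epsilon)F_0+\epsilon\theta$ is admissible for all small $\epsilon\ge0$. Then a student whose MCE never exceeds the teacher's has no positive gain under $F_0$.*

Part (a) says that multiplying the advantage by some factor multiplies the worst-case calibration error by at least that factor. Part (b) rules out a free gain in MCE when the truth can be shifted toward a class. Preference tasks admit no such shift, because their truths are odd.

## 5 Results Beyond Imitation

A *quantizer* $Q$ consists of confidences $c_1,\dots,c_K\in[0,a]$ and bounded measurable functions $\tau_j:[-a,a]\to\mathbb R$ with $\tau_j(-y)=-\tau_j(y)$. Write $t_j=\tau_j(F_w)$ and $\|Q\|=\sup_y\sum_j|\tau_j(y)|$. For example, binning the teacher's confidence gives $t_j=\operatorname{sgn}(F_w)\mathbf 1\{|F_w|\in I_j\}$ and $\|Q\|=1$.

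**Definition 5.1 (Swap misfit).** Let $M_\kappa=\sup_{\|Q\|\le\kappa}M(Q)$, where
$$M(Q)=\inf_{f_1,\dots,f_K\in\mathcal L}\mathbb E\Big[\max_j\big(|f_j|-w(c_j)\big)_+-\sum_jt_j\big(f_j-\Phi'(c_j)F_w\big)-\Phi(F_w)\Big].\tag{1}$$

No true label appears in (1). To interpret it, let $Q$ list the teacher's own confidence levels and put $f_j=\Phi'(c_j)F_{c_j}$. The integrand becomes
$$\max_{s\in\{0,\pm c_1,\dots,\pm c_K\}}\sigma(s,F_{|s|})-\sigma(F_w,F_{|F_w|}).$$
If all the $F_c$ equal one model $F$, this is $D(F\|F_w)$ up to rounding, which is the misfit in the reverse KL inequality of Yao et al. (2025). The swap misfit allows a different model at each confidence level.

### 5.1 Optimal Gain (Realizability)

**Assumption 5.1 (Nondegeneracy).** The teacher is calibrated under some $F_0\in\mathcal L$ with $\|F_0\|_\infty<a$. Moreover, if $\tau$ is bounded, $\tau(-y)=-\tau(y)$, and $\tau(F_w)$ is orthogonal to $\mathcal L$, then $\tau(F_w)=0$ almost surely.

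For a teacher with finitely many confidence levels, the second condition says that the signed level indicators define linearly independent functionals on $\mathcal L$. For hard labels it follows from the first condition.

**Theorem 5.1 (Proved in Appendix B.2).** *Let $\kappa\ge1$.*

*(a) For every quantizer with $\|Q\|\le\kappa$ and $M(Q)>-\infty$, there is a student such that under every admissible truth,*
$$\mathrm{Cal}(F_{sw})\le\kappa\,\mathrm{Cal}(F_w),\qquad \mathrm{Gain}(F_{sw})\ge M(Q)-(1+\kappa)\Lambda\,\mathrm{Cal}(F_w).$$
*At test time it uses only $h_s(x)$ and fresh randomness.*

*(b) Under Assumption 5.1, every $\kappa$-safe student has $\mathrm{Gain}(F_{sw})\le M_\kappa$ under $F_0$.*

*Under Assumption 5.1, $M_\kappa$ is therefore the supremum of the gains that $\kappa$-safe students can guarantee over a calibrated teacher.*

**Lower bound.** The student learns functions $g_j$ of $h_s$ with $\sum_j|g_j|\le1$. Each $g_j$ has the same correlations with $\mathcal L$ as $t_j$, and their weighted mass is as small as possible. With probability $|g_j(x)|$, the student predicts $\operatorname{sgn}g_j(x)$ times the margin $\langle t_j,F_w\rangle/\mathbb E|g_j|$, clipped to $[-a,a]$. Otherwise it outputs $0$. Thus it ***carries the teacher's evidence on fewer inputs***, and any error in its confidence is inherited from the teacher.

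**Upper bound.** Part (b) covers students that see all of $x$ and query the teacher at test time. Its proof uses safety only for truths arbitrarily close to $F_0$.

### 5.2 Sharp Bounds in Terms of Misfit

A *hard-label teacher* has the form $F_w=ct$ with $t\in\{-1,1\}$ and a constant $c>0$. It is calibrated exactly when its accuracy is $(1+c)/2$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$.

**Theorem 5.2 (Proved in Appendix B.3).** *Consider hard-label teachers.*

*(a) For every $\mathcal P$ and $\mathcal L$,*
$$M_1\ \ge\ \tfrac12\inf_{f\in\mathcal L}d_{\mathcal P}(F_w,c\operatorname{clip}f)\ \ge\ \tfrac12m .$$

*(b) Consider free heads and a teacher that is calibrated under some admissible truth. Let $\bar t=\mathbb E[t\mid h_s]$, $\mu=\mathbb E|\bar t|$ and $\bar\kappa=\min\{\kappa,1/\|\bar t\|_\infty\}$. Then*
$$M_\kappa=\bar\kappa\,\mu\,\Phi(c/\mu)-\Phi(c).$$
*An optimal student outputs $(c/\mu)\operatorname{sgn}\bar t$ with probability $\bar\kappa|\bar t|$, and $0$ otherwise. Under every admissible truth, its advantage and its calibration error are both exactly $\bar\kappa$ times the teacher's.*

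*(c) For every $\epsilon>0$, there is an instance with free heads, $m>0$, and two admissible truths under which the teacher is calibrated, with the following property. Any student with $\mathrm{Cal}\le\eta$ under both truths has $\mathrm{Gain}\le(\tfrac12+\epsilon)m+\eta/4$ under one of them.*

So ***half of the misfit is free***. In the worst case, any further gain costs a proportional calibration error, whatever the algorithm. Part (b) also shows that Theorem 4.2(a) is tight.

The student in (b) is a simple post-processing of the imitator $c\bar t$, and it can gain much more than the imitator does. In the example of Section 4.1 the formulas give:

| Student | KL gain | MCE | Accuracy |
|---|---|---|---|
| Imitator | 0.004 | 0.891 | 95% |
| Optimal, $\kappa=1$ | 0.045 | 0 | 54.5% |
| Optimal, $\kappa=10$ | 0.491 | 0 | 95% |

**Remark.** The bound $M_1\ge m/2$ also holds for soft linear teachers and linear heads when $x$ is uniform on a sphere and $h_s$ is an orthogonal projection. Appendix B.3 includes the proof.

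We now turn to the reward models used by Yao et al. (2025). Two responses are drawn i.i.d. given a prompt $\omega$. The teacher gives them rewards $r,r'\in[0,1]$ and outputs the Bradley–Terry margin $F_w=\tanh((r-r')/2)$. The representation is $h_s=(\omega,z,z')$, where the features $z,z'$ are computed from each response by the same map. Heads are free.

**Theorem 5.3 (Proved in Appendix B.4).** *Every such teacher satisfies $M_1\ge m^4/320$. Conversely, there are instances satisfying Assumption 5.1, with $m>0$ arbitrarily small, in which $M_\kappa\le Cm^4$ for all $\kappa$. Here $C$ depends only on $a$.*

The difficulty with soft labels is that opposite labels cancel only when their confidences nearly agree, and rounding confidences costs loss. Independence of the two responses forces enough near-agreements to pay for the rounding. No regularity of the reward distribution is needed.

### 5.3 Finite Samples (Non-Realizability)

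Let $\mathcal H$ be any set of $N\ge2$ functions of $h_s$ with values in $[-1,1]$, closed under negation and odd in Setting 2. The truth is now arbitrary, and $\varepsilon=\min_{h\in\mathcal H}\mathbb E|F^\star-h|$. An infinite class can be replaced by an $L^1$ cover, whose radius is added to $\varepsilon$. Let $M^B(Q)$ be (1) with the $f_j$ restricted to $B\cdot\operatorname{conv}(\mathcal H)$.

**Theorem 5.4 (Proved in Appendix B.5).** *Let $\|Q\|\le\kappa$, $B\ge2\Lambda$ and $M^B(Q)\ge0$. Put $\zeta=(1+\kappa)\sqrt{2K\log N/n}$. From $2n$ i.i.d. teacher-labeled inputs, one can construct a student with*
$$\mathbb E\,\mathrm{Cal}(F_{sw})\le\kappa\,\mathrm{Cal}(F_w)+\frac{2\kappa\Lambda}{B}+6\zeta+2(1+\kappa)\varepsilon,$$
$$\mathbb E\,\mathrm{Gain}(F_{sw})\ge M^B(Q)-(1+\kappa)\Lambda\big(\mathrm{Cal}(F_w)+2\varepsilon\big)-3B\zeta .$$

If $\mathcal H\subseteq\mathcal L$, then $M^B(Q)\ge M(Q)$, so the lower bounds of Section 5.2 carry over. Unlike $m$, the quantity $M^B(Q)$ can be positive even when $h_s$ is injective.

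## 6 Conclusion

A student that imitates a calibrated teacher pays for any gain with miscalibration. In binary and preference tasks this cost is avoidable, and the swap misfit gives the optimal safe gain. With no growth in calibration error, the guaranteed gain is half the misfit for hard labels and of order its fourth power for reward models.

## Limitations

The positive results concern two outcomes. Theorem 4.2(b) excludes a free gain for general marginal calibration, but we do not determine the multi-class optimum for $\kappa>1$. The converse in Theorem 5.1 needs Assumption 5.1, which fails when the teacher has more confidence levels than $\dim\mathcal L$.

Our students are randomized pairwise predictors and need not have Bradley–Terry form. The upper bound in Theorem 5.3 likewise allows general odd truths. The algorithm of Theorem 5.4 enumerates $\mathcal H$, and we do not claim that its rate is optimal. We report no experiments.

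## Broader Impact and Ethics Statement

A safe student is only as trustworthy as its teacher, and only on the same input distribution. The guarantees do not cover subgroups or distribution shift.

# Appendix

## A Further Related Work

**Hardcore measures and multiaccuracy.** For hard labels, free heads and $\kappa=1$, our student abstains on a hardcore measure of the teacher (Impagliazzo, 1995; Holenstein, 2005). Casacuberta et al. (2025) connect such measures to calibration. Matching correlations with a class is multiaccuracy (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Our minimax and boosting arguments follow this literature. The term "swap" follows Gopalan et al. (2023).

**Abstention.** Balsubramani and Freund (2015) and Balsubramani (2016) derive minimax predictions and abstentions from known error rates and unlabeled data. For a hard-label teacher's own confidence level, (1) reduces to a reject-option hinge loss of Bartlett and Wegkamp (2008). Yang et al. (2026) discuss the symmetry of calibration in preference tasks.

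## B Main Proof

We first record some elementary facts. For both losses, $\Phi$ is even, $\Phi''\ge1$, $0\le\Phi(s)\le s^2$, and $D\ge0$ is convex in its second argument. Also $w'(s)=s\Phi''(s)$, and $\Phi'$ is convex on $[0,a]$. Hence
$$s^2/2\le w(s)\le\Lambda,\qquad s\Phi'(s)\le2w(s).\tag{2}$$
If $\|Q\|\le\kappa$, conditioning on $|F|$ gives, for any model $F$,
$$\sum_j\big|\mathbb E[\tau_j(F)(Y-F)]\big|\le\kappa\,\mathrm{Cal}(F).\tag{3}$$
Since $\sigma(s,y)=\Phi(s)+\Phi'(s)(y-s)$, it follows that
$$|\mathbb E\sigma(F,Y)-\mathbb E\Phi(F)|\le\Lambda\,\mathrm{Cal}(F).\tag{4}$$
Finally, $\mathrm{Gain}(F)=\mathbb E\sigma(F,Y)-\mathbb E\sigma(F_w,Y)$.

### B.1 Proof of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* By hypothesis, the derivative in $\lambda$ at $\lambda=1$ is nonpositive. This derivative is $\mathbb E[f(F_{sw}-F_w)]$, where $f=\Phi'(F_{sw})$. Therefore
$$d_{\mathcal P}(F_w,F_{sw})=\mathbb E\big[\Phi(F_w)-\Phi(F_{sw})+f(F_{sw}-F_w)\big]\le\mathbb E\Phi(F_w)-\mathbb E\Phi(F_{sw}).$$
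Add the gain to both sides and apply (4) to each model. ∎

*Proof of Theorem 4.2.* (a) Call the truth $F_0$. By safety, both models are calibrated under $F_0$, so each has $\mathrm{Adv}(F)=\mathbb E|F|$. Under $(1-\epsilon)F_0$, each has $\mathrm{Cal}(F)=\epsilon\,\mathbb E|F|$. Safety under this second truth gives the claim.

(b) Write $S,T$ for the student and the teacher. Both have zero MCE under $F_0$, so $\mathbb ES_i=\mathbb ET_i$. Comparing their MCE under $(1-\epsilon)F_0+\epsilon\theta$ gives
$$\sum_i\mathbb E|S_i-\theta_i|\le\sum_i\mathbb E|T_i-\theta_i|.$$
Fix $i$ and let $\theta_i=u\in[0,1]$. If $k=2$, the two terms on each side are equal. If $k\ge3$, set two other coordinates to $1$ and $-u$, and the rest to $0$. The terms of those coordinates depend only on the means, so they cancel.

In both cases $\mathbb E|S_i-u|\le\mathbb E|T_i-u|$ for all $u$. With equal means, this implies $\mathbb E\varphi(S_i)\le\mathbb E\varphi(T_i)$ for convex $\varphi$ (Shaked and Shanthikumar, 2007, Theorem 3.A.2). A model $F$ with zero MCE has cross-entropy $-\sum_i\mathbb E[F_i\log F_i]$. Taking $\varphi(p)=p\log p$ finishes the proof. ∎

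### B.2 Proof of Theorem 5.1

A *selector* is a tuple $g=(g_1,\dots,g_K)$ of functions of $h_s$ with $\sum_j|g_j|\le1$. Define
$$b_j=\langle t_j,F_w\rangle,\qquad\mu_j=\mathbb E|g_j|,\qquad e_g(f)=\sum_j|\langle g_j-t_j,f\rangle|,$$
$$V(g)=\sum_j\big(\Phi'(c_j)b_j-w(c_j)\mu_j\big)-\mathbb E\Phi(F_w).$$
We say that $g$ *matches* $Q$ if $e_g(f)=0$ for all $f\in\mathcal L$. In Setting 2, replacing $g$ by its odd part preserves matching and does not decrease $V$, so we take $g$ odd. With free heads, the only candidate for a matching selector is then $g_j=\mathbb E[t_j\mid h_s]$.

**Lemma B.1.** *$M(Q)=\max\{V(g):g\text{ matches }Q\}$, where $\max\emptyset=-\infty$.*

*Proof.* Consider $V(g)+\sum_j\langle g_j-t_j,f_j\rangle$. Pointwise, the maximum of $\sum_j(g_jf_j-w(c_j)|g_j|)$ over $\sum_j|g_j|\le1$ is $\max_j(|f_j|-w(c_j))_+$. So maximizing over selectors gives the expectation in (1).

Selectors form a convex, weakly compact subset of $(L^2)^K$. The expression is concave and weakly upper semicontinuous in $g$, and it is affine and continuous in $f$. Under these conditions the maximum and the infimum can be exchanged (Sion, 1958). Since $\mathcal L$ is a linear space, the infimum over $f$ is $V(g)$ if $g$ matches and $-\infty$ otherwise. ∎

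**Lemma B.2.** *Let $\|Q\|\le\kappa$, let $g$ be a selector, and take any $\hat b_j\in\mathbb R$ and $\hat\mu_j\ge0$. Let $s_j$ maximize $\Phi'(s)\hat b_j-w(s)\hat\mu_j$ over $[-a,a]$. Let $F_{sw}$ output $s_j\operatorname{sgn}g_j$ with probability $|g_j|$, and $0$ otherwise. For any truth, put*
$$\xi=e_g(F^\star)+\sum_j\big(|\hat b_j-b_j|+|\hat\mu_j-\mu_j|\big).$$
*Then*
$$\mathrm{Cal}(F_{sw})\le\kappa\,\mathrm{Cal}(F_w)+2\xi,\qquad\mathrm{Gain}(F_{sw})\ge V(g)-(1+\kappa)\Lambda\,\mathrm{Cal}(F_w)-2\Lambda\xi .$$

*Proof.* Let $\beta_j=\langle g_j,F^\star\rangle$, so that $|\beta_j|\le a\mu_j$. By (3),
$$\sum_j|\beta_j-\hat b_j|\le e_g(F^\star)+\kappa\,\mathrm{Cal}(F_w)+\sum_j|\hat b_j-b_j|.\tag{5}$$
The function maximized by $s_j$ has derivative $\Phi''(s)(\hat b_j-s\hat\mu_j)$. Hence $s_j\hat\mu_j$ is the projection of $\hat b_j$ onto $[-a\hat\mu_j,a\hat\mu_j]$. This projection is $1$-Lipschitz and moves $\beta_j$ by at most $|\hat\mu_j-\mu_j|$. Thus
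$$\mathrm{Cal}(F_{sw})\le\sum_j|\beta_j-s_j\mu_j|\le\sum_j\big(|\beta_j-\hat b_j|+2|\hat\mu_j-\mu_j|\big),$$
and (5) gives the first claim. For the second, (2), (5) and the choice of $s_j$ give
$$\begin{aligned}\mathbb E\sigma(F_{sw},Y)&=\sum_j\big(\Phi'(s_j)\beta_j-w(s_j)\mu_j\big)\\&\ge\sum_j\big(\Phi'(s_j)\hat b_j-w(s_j)\hat\mu_j\big)-\Lambda\big(\kappa\,\mathrm{Cal}(F_w)+\xi\big)\\&\ge\sum_j\big(\Phi'(c_j)b_j-w(c_j)\mu_j\big)-\Lambda\big(\kappa\,\mathrm{Cal}(F_w)+2\xi\big).\end{aligned}$$
Subtract $\mathbb E\sigma(F_w,Y)$ and use (4). ∎

*Proof of Theorem 5.1.* For (a), take the maximizer in Lemma B.1, with $\hat b_j=b_j$ and $\hat\mu_j=\mu_j$. Then $\xi=0$ for every admissible truth, and Lemma B.2 applies.

For (b), let $S$ be a $\kappa$-safe student. We recover a quantizer from $S$ in three steps.

**The first step.** By safety, $S$ is calibrated under $F_0$. By (4), its gain is $\mathbb E\Phi(S)-\mathbb E\Phi(F_w)$. Partition $(0,a]$ into finitely many intervals $I_j$, and keep those with $p_j=\mathbb P(|S|\in I_j)>0$. Put
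$$c_j=\mathbb E\big[|S|\ \big|\ |S|\in I_j\big],\qquad g_j=\mathbb E\big[\operatorname{sgn}(S)\mathbf 1\{|S|\in I_j\}\ \big|\ h_s\big].$$
Then $g$ is a selector, $\mu_j\le p_j$, and $\langle g_j,F_0\rangle=c_jp_j$.

**The second step.** Let $\nu$ be the law of $|F_w|$ restricted to $(0,a]$. For $u\in\mathcal L$, define
$$Au=\mathbb E\big[u\operatorname{sgn}F_w\ \big|\ |F_w|\big]\in L^1(\nu).$$
For small $\epsilon>0$, the truth $F_0+\epsilon u$ is admissible. Under it, $\mathrm{Cal}(F_w)=\epsilon\|Au\|_1$ and $\mathrm{Cal}(S)\ge\epsilon\sum_j|\langle g_j,u\rangle|$. Safety gives
$$\sum_j|\langle g_j,u\rangle|\le\kappa\|Au\|_1 .$$
By Assumption 5.1, no nonzero element of $L^\infty(\nu)$ annihilates the range of $A$, so this range is dense. Therefore $Au\mapsto(\langle g_j,u\rangle)_j$ is well defined and extends to an operator $L^1(\nu)\to\ell_1^K$ of norm at most $\kappa$.

Its coordinates are integrals against functions $\tau_j\in L^\infty(\nu)$. Testing each of the $2^K$ sign vectors shows that $\sum_j|\tau_j|\le\kappa$ almost everywhere. Set the $\tau_j$ to zero on the exceptional set and extend them by $\tau_j(-y)=-\tau_j(y)$. We obtain a quantizer $Q$ with $\|Q\|\le\kappa$ that is matched by $g$.

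**The final step.** Calibration of the teacher and matching give $b_j=\langle t_j,F_0\rangle=c_jp_j$. By Lemma B.1,
$$M_\kappa\ge V(g)\ge\sum_jp_j\big(c_j\Phi'(c_j)-w(c_j)\big)-\mathbb E\Phi(F_w)=\sum_jp_j\Phi(c_j)-\mathbb E\Phi(F_w).$$
As the mesh tends to zero, the right side tends to the gain of $S$. ∎

### B.3 Proof of Theorem 5.2

*Proof of (a).* Take $K=1$, $c_1=c$ and $\tau_1=\operatorname{sgn}$. Substituting $f_1=w(c)f$ in (1) gives
$$M(Q)=w(c)\inf_{f\in\mathcal L}\mathbb E\big[(|f|-1)_++1-tf\big]\ge w(c)\inf_{f\in\mathcal L}\mathbb E[1-t\operatorname{clip}f].$$
We have $D(c\|c)=0$ and $D(c\|-c)=2c\Phi'(c)$. For $u\in[-1,1]$, convexity and (2) give
$$D(c\|cu)\le(1-u)c\Phi'(c)\le2w(c)(1-u).$$
Setting $u=t\operatorname{clip}f$ proves the first inequality. The second holds because $c\operatorname{clip}f$ is a function of $h_s$. ∎

*Proof of (b).* Under a truth that calibrates the teacher, $c=\langle\bar t,F^\star\rangle\le a\mu$. Every quantizer has $t_j=\lambda_jt$ for constants $\lambda_j$, and matching forces $g_j=\lambda_j\bar t$. The norm and selector constraints together say that $\sum_j|\lambda_j|\le\bar\kappa$. Hence
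$$V(g)\le\sum_j|\lambda_j|\,\mu\,\sigma(c_j,c/\mu)-\Phi(c)\le\bar\kappa\mu\Phi(c/\mu)-\Phi(c).$$
Equality holds for $K=1$, $\lambda_1=\bar\kappa$ and $c_1=c/\mu$. Lemma B.2 then gives the stated student. Its advantage is $\bar\kappa\langle t,F^\star\rangle$, and its calibration error is $\bar\kappa|\langle t,F^\star\rangle-c|$. ∎

*Proof of (c).* Fix $\alpha,\delta\in(0,1/4]$, and let $h_s=z$ be uniform on $\{1,2\}$. Let $t=1$, except that $t=-1$ with probability $\delta$ when $z=2$. Put $c=\alpha(1-\delta)$ and
$$u=1-2(1-\delta)\mathbf 1\{z=1\},\qquad F^\pm=\alpha\pm u/4 .$$
Both truths are bounded by $1/2$. Since $\mathbb Et=1-\delta$ and $\langle t,u\rangle=0$, the teacher is calibrated under both.

Let $S$ have calibration error at most $\eta$ under both truths. Subtracting the two calibration residuals gives $\mathbb E\big|\mathbb E[u\operatorname{sgn}S\mid|S|]\big|\le4\eta$. Let $G=\mathbb E[\operatorname{sgn}S\mid|S|]$. The definition of $u$ then yields $\mathbb E|G|\le4\eta+1-\delta$. Since $|G|\le1$,
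$$\mathbb E\sigma(S,\alpha)=\mathbb E\big[\alpha\Phi'(|S|)G-w(|S|)\big]\le\mathbb E\big[|G|\,\sigma(|S|,\alpha)\big]\le(1-\delta+4\eta)\Phi(\alpha).$$
The average of the two gains is therefore at most $(1-\delta)\Phi(\alpha)-\Phi(c)+\eta/4$. Also $m=\frac12\big(\Phi(c)-\Phi(c(1-2\delta))\big)$, so
$$\lim_{\delta\to0}\frac{(1-\delta)\Phi(\alpha)-\Phi(c)}{m}=1-\frac{\Phi(\alpha)}{\alpha\Phi'(\alpha)}.$$
This tends to $1/2$ as $\alpha\to0$. For Setting 2, append a uniform sign to $h_s$ and multiply the teacher and the truths by it. ∎

*Proof of the remark.* Let $F_w=\theta\cdot x$ and $h_s=Px$, with $\theta\ne0$, and put $\rho=\|P\theta\|/\|\theta\|$. If $\rho>0$, then $\tilde F=(P\theta\cdot x)/\rho$ has the same law as $F_w$. For $\beta=P\beta$, rotation invariance gives
$$\mathbb E[(\beta\cdot x)\tau_j(F_w)]=\frac{\beta\cdot\theta}{\|\theta\|^2}\mathbb E[F_w\tau_j(F_w)]=\rho\,\mathbb E[(\beta\cdot x)\tau_j(\tilde F)].$$
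So $g_j=\rho\tau_j(\tilde F)$ matches every quantizer of norm one. If $\rho=0$, take $g=0$. Binning ever more finely gives $M_1\ge(1-\rho)\mathbb Ew(F_w)$. By convexity and (2),
$$m=\mathbb E\Phi(F_w)-\mathbb E\Phi(\rho F_w)\le(1-\rho)\mathbb E[F_w\Phi'(F_w)]\le2M_1.\qquad∎$$

### B.4 Proof of Theorem 5.3

Write $\psi(u)=\tanh(u/2)$, $\Delta=r-r'$ and $v=\mathbb E\operatorname{Var}(r\mid\omega,z)$. On $[-1,1]$ we have $1/3\le\psi'\le1/2$ and $|\psi|<1/2$. On $[-1/2,1/2]$ we have $\frac12(y-s)^2\le D(y\|s)\le\frac23(y-s)^2$. Since $\mathbb E\operatorname{Var}(\Delta\mid h_s)=2v$, these bounds give
$$v/9\le m\le v/3.\tag{6}$$
For any selector, the definition of $D$ gives
$$V(g)=\sum_j\Big\{\underbrace{w(c_j)\big(\mathbb E|t_j|-\mathbb E|g_j|\big)}_{\text{cancellation}}-\underbrace{\mathbb E\big[|t_j|\,D(F_w\|c_j\operatorname{sgn}t_j)\big]}_{\text{rounding}}\Big\}-\mathbb E\Big[\Big(1-\sum_j|t_j|\Big)\Phi(F_w)\Big].\tag{7}$$
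Throughout, $g_j=\mathbb E[t_j\mid h_s]$.

*Proof of the lower bound.*

**The first step.** Cut $(0,1]$ into cells $I_j$ using a uniformly shifted grid of mesh $\ell\le1$. Take $t_j=\operatorname{sgn}(\Delta)\mathbf 1\{|\Delta|\in I_j\}$ and $c_j=\psi(\sup I_j)$. Then $g$ is a matching selector, the last term of (7) vanishes, and the total rounding is at most $\ell^2/6$. Also $w(c_j)\ge\Delta^2/18$ when $|\Delta|\in I_j$.

Resample both rewards independently given $h_s$, obtaining $\tilde r,\tilde r',\tilde\Delta$ and $\tilde t_j$. With $q_\pm=\mathbb P(t_j=\pm1\mid h_s)$,
$$\mathbb E|t_j|-\mathbb E|g_j|=2\mathbb E\min(q_+,q_-)\ge2\mathbb E[q_+q_-]=\mathbb P(t_j\tilde t_j=-1).$$
Let $E=\{|\Delta+\tilde\Delta|\le\ell/2\}$. On $E\cap\{|\Delta|>\ell/2\}$, the two differences have opposite signs. Their absolute values share a cell with probability at least $1/2$ over the shift. Averaging over the shift gives
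$$M_1\ge\frac1{36}\Big(\mathbb E[\Delta^2\mathbf 1_E]-\frac{\ell^2}4\Big)-\frac{\ell^2}6\ge\frac1{36}\mathbb E[\Delta^2\mathbf 1_E]-\frac{\ell^2}5 .$$

**The second step.** Put $U=r+\tilde r$, $U'=r'+\tilde r'$ and $W=r-\tilde r$. Then $E=\{|U-U'|\le\ell/2\}$ and $\Delta=U/2-r'+W/2$. Exchanging $r$ and $\tilde r$ preserves the joint law, fixes $U,U',r'$, and negates $W$. Hence $\mathbb E[\Delta^2\mathbf 1_E]\ge\frac14\mathbb E[W^2\mathbf 1_E]$.

Partition $[0,2]$ into at most $5/\ell$ intervals $J$ of length at most $\ell/2$. Given $\omega$, the variable $U'$ is independent of $(U,W)$ and has the law of $U$. Using $W^2\le1$ and then Cauchy–Schwarz,
$$\begin{aligned}\mathbb E[W^2\mathbf 1_E\mid\omega]&\ge\sum_J\mathbb E[W^2\mathbf 1_{U\in J}\mid\omega]\,\mathbb P(U\in J\mid\omega)\\&\ge\sum_J\mathbb E[W^2\mathbf 1_{U\in J}\mid\omega]^2\ \ge\ \frac\ell5\,\mathbb E[W^2\mid\omega]^2 .\end{aligned}$$
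Since $\mathbb EW^2=2v$, Jensen's inequality gives $\mathbb E[\Delta^2\mathbf 1_E]\ge\ell v^2/5$.

**The final step.** We have shown that $M_1\ge\ell v^2/180-\ell^2/5$. Take $\ell=v^2/72$, or let $\ell\to0$ if $v=0$. By (6), $M_1\ge v^4/25920\ge m^4/320$. ∎

*Proof of the upper bound.*

**The first step.** Take a small $\delta\le1/100$ and an integer $L\ge\delta^{-2}$. Measure rewards in units of $1/(4L)$, and write $\psi_l=\psi(l/(4L))$. There are two equally likely prompts.

- On prompt 1, the reward is uniform on $\{1,\dots,4L\}$, and $z$ reveals it.
- On prompt 2, a response is *plain* with probability $1-\delta$. Its reward is then $0$, and $z$ reveals this. Otherwise it is *rare*: $z=(i,i')$ is uniform on $\{L+1,\dots,2L\}^2$, and the reward is $i$ or $i'$ with equal probability.

Then $v$, and hence $m$, is of order $\delta$. Prompt 2 has $|\Delta|\le2L$, and for $1\le l\le2L$,
$$\mathbb P(\omega=1,|\Delta|=l)\ge\frac1{8L},\qquad\mathbb P(\omega=2,|\Delta|=l)\le\frac\delta L.\tag{8}$$

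Let $F_0=0$ on prompt 2. On prompt 1, when $|\Delta|=l$, let
$$F_0=F_w\cdot\frac{\mathbb P(|\Delta|=l)}{\mathbb P(\omega=1,|\Delta|=l)}.$$
This is an odd function of $h_s$ under which the teacher is calibrated. It satisfies $\|F_0\|_\infty\le(1+8\delta)\psi(1)<1/2$.

On prompt 1, $F_w$ is a function of $h_s$ and takes all of its values. This verifies the rest of Assumption 5.1. It also shows that $g_j=t_j$ on prompt 1. So any quantizer with a matching selector has $\sum_j|t_j|\le1$, whatever $\kappa$ is, and the last term of (7) can be dropped.

**The second step.** Fix $j$, and write $c=c_j$ and $\gamma_l=\tau_j(\psi_l)$. By (8), the rounding term is at least
$$\frac1{16L}\sum_{l=1}^{2L}|\gamma_l|\,(\psi_l-c\operatorname{sgn}\gamma_l)^2.\tag{9}$$
Cancellation occurs only in pairs containing a rare response.

Pairs with one plain and one rare response have probability at most $\delta$. Given the rare features $(i,i')$, their contribution to $\mathbb E|t_j|-\mathbb E|g_j|$ is
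$$\tfrac12\big(|\gamma_i|+|\gamma_{i'}|-|\gamma_i+\gamma_{i'}|\big)\le(-\gamma_i)_++(-\gamma_{i'})_+ .$$
Their cancellation is thus at most $(2\Lambda\delta/L)\sum_{L<l\le2L}(-\gamma_l)_+$. For these $l$ we have $\psi_l\ge1/12$. The terms $l>L$ of (9) therefore absorb this cancellation once $2\Lambda\delta\le1/2304$.

**The third step.** Pairs of rare responses have probability $\delta^2/2$. Given $h_s$, the difference $\Delta$ is uniform on a list of four numbers $\Delta_1,\dots,\Delta_4\in(-L,L)$. For any four reals,
$$\sum_p|y_p|-\Big|\sum_py_p\Big|\le2\sum_{p<q}\min(|y_p|,|y_q|).$$
For $p\ne q$, each of $\Delta_p,\Delta_q$ involves a uniform feature coordinate that the other does not. Hence $(|\Delta_p|,|\Delta_q|)$ takes any given value with probability at most $4/L^2$.

Let $\alpha(u)=|\{1\le l\le L:|\gamma_l|>u\}|/L$. The cancellation from these pairs is at most
$$\frac{6\Lambda\delta^2}{L^2}\sum_{l,l'=1}^L\min(|\gamma_l|,|\gamma_{l'}|)=6\Lambda\delta^2\int_0^1\alpha(u)^2\,du .$$

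**The final step.** If $k$ points have gaps at least $d$, their squared distances from any point sum to at least $d^2(k^3-k)/12$. The $\psi_l$ have gaps at least $1/(12L)$, and $(\psi_l+c)^2\ge(\psi_l-c)^2$. So the terms $l\le L$ of (9) sum to at least
$$C_0\int_0^1\big(\alpha^3-\alpha/L^2\big)\,du,$$
where $C_0>0$ is an absolute constant. The $j$-th summand of (7) is therefore at most
$$\int_0^1\alpha\Big(6\Lambda\delta^2\alpha-C_0\alpha^2+\frac{C_0}{L^2}\Big)du\le\Big(\frac{9\Lambda^2}{C_0}+C_0\Big)\delta^4\cdot\frac1L\sum_{l=1}^L|\tau_j(\psi_l)| .$$
Sum over $j$ and use $\sum_j|\tau_j(\psi_l)|\le1$. Lemma B.1 gives $M_\kappa=O(\delta^4)=O(m^4)$. ∎

### B.5 Proof of Theorem 5.4

We use the following bound for exponential weights with $N$ experts and rate $\eta$. If the losses in round $i$ lie in $[-y_i,y_i]$, the regret is at most $(\log N)/\eta+(\eta/2)\sum_iy_i^2$. This is the proof of Cesa-Bianchi and Lugosi (2006, Theorem 2.2), with Hoeffding's lemma applied to each round's range.

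*Proof.*

**The first step.** On the first $n$ samples, run one copy of exponential weights over $\mathcal H$ for each $j$. In round $i$, let $f^i_j$ be $B$ times the current weighted average of copy $j$.

Let $g^i$ be the pointwise maximizer from Lemma B.1. That is, choose the first $j$ maximizing $|f^i_j|-w(c_j)$, and set $g^i_j=\operatorname{sgn}f^i_j$ if this value is positive. All other coordinates are zero.

Put $y^i_j=g^i_j-t_j$, and charge expert $h$ of copy $j$ the loss $y^i_j(x_i)h(x_i)$. Finally, let $g=\frac1n\sum_ig^i$. By the definition of $M^B$ and concavity of $V$,
$$M^B(Q)\le V(g)+\frac1n\sum_{i,j}\langle y^i_j,f^i_j\rangle.\tag{10}$$

**The second step.** Let $h\in\mathcal H$ attain $\varepsilon$. We have $\sum_j(y^i_j)^2\le(1+\kappa)^2$. Take $\eta=\zeta/(1+\kappa)^2$ and compare each copy with the better of $\pm h$. Summing the regret bounds gives
$$\frac1{Bn}\sum_{i,j}y^i_j(x_i)f^i_j(x_i)\le\zeta-\sum_j\Big|\frac1n\sum_iy^i_j(x_i)h(x_i)\Big| .$$
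The functions $y^i_j$ and $f^i_j$ are fixed before $x_i$ is drawn. So $B$ times the left side has the same expectation as the last term of (10).

For the same reason, the terms $y^i_j(x_i)h(x_i)-\langle y^i_j,h\rangle$ are martingale differences. Their orthogonality and Cauchy–Schwarz give
$$\sum_j\mathbb E\Big|\frac1n\sum_iy^i_j(x_i)h(x_i)-\langle g_j-t_j,h\rangle\Big|\le(1+\kappa)\sqrt{K/n}\le\zeta .$$
Combining these bounds,
$$\mathbb EV(g)\ge M^B(Q)+B\big(\mathbb Ee_g(h)-2\zeta\big).\tag{11}$$
Since $V(g)\le\kappa\Lambda$ and $M^B(Q)\ge0$, this also gives $\mathbb Ee_g(h)\le\kappa\Lambda/B+2\zeta$.

**The final step.** Let $\hat b_j$ and $\hat\mu_j$ be the empirical means of $t_jF_w$ and $|g_j|$ on the other $n$ samples. By Cauchy–Schwarz, their total expected absolute error is at most $(1+\kappa)\sqrt{K/n}\le\zeta$. Also $e_g(F^\star)\le e_g(h)+(1+\kappa)\varepsilon$. Hence, in Lemma B.2,
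$$\mathbb E\xi\le\mathbb Ee_g(h)+(1+\kappa)\varepsilon+\zeta .$$
The calibration bound follows. For the gain, Lemma B.2 and (11) give
$$\mathbb E\,\mathrm{Gain}(F_{sw})\ge M^B(Q)+(B-2\Lambda)\mathbb Ee_g(h)-2(B+\Lambda)\zeta-(1+\kappa)\Lambda\big(\mathrm{Cal}(F_w)+2\varepsilon\big).$$
Since $B\ge2\Lambda$, this implies the stated bound. ∎
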